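# Private Federated Learning with a Hidden Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning shows a model to its participants at every round, and that model carries information about the other participants. The usual defense makes the model itself differentially private, even when the server is trusted and never releases the result. In this work, we determine the optimal accuracy of gradient-based learning when only the points sent to the agents must be private. Consider $K$ agents, dimension $M$, $\rho$-concentrated privacy, and strongly convex risks whose derivatives up to order $q$ are Lipschitz. Against small coalitions, the minimax squared error is of order $1/K+(M/(\rho K^2))^q$. For a released model the exponent is $1$, whatever the smoothness. We attain the new rate in logarithmically many rounds, using perturbations that cancel at the network centroid. We prove matching lower bounds and quantify the effects of collusion, heterogeneity and the number of rounds.

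## I. Introduction

Federated learning [1] trains a model on data that stay with their owners. At each round a server sends a model to $K$ agents, who return gradients. However, the models that an agent receives are computed from the data of the others, and a curious participant can use them to infer properties of those data [2]. This threat remains when the server is trusted and the final model never leaves it. The standard defense [3] adds noise to the global model. For strongly convex risks in dimension $M$, under $\rho$-zero-concentrated differential privacy (zCDP) [4], the optimal squared error of a private model is of order

$$\frac1K+r^2,\qquad r^2\triangleq\frac{M}{\rho K^2}, \tag{1}$$

even for quadratic risks [4]–[6]. The lower bounds behind (1) require the *output* to be private. To our knowledge, the optimal error has remained undetermined when only the messages to the agents must be private.

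A reason to expect a better rate comes from graph homomorphic perturbations, introduced by Vlaski and Sayed [7] and applied to networks of servers by Rizk, Vlaski and Sayed [8]. There, every exchanged model is noisy, but the noise cancels at the network centroid. It acts on the centroid only through the points at which gradients are evaluated, which leaves an error proportional to its variance. We apply this idea to the messages from a server to its agents, keep the centroid hidden, and suppress the remaining effect to higher order. For risks of smoothness order $q$, we show that the minimax error is

$$\Theta\!\left(\frac1K+r^{2q}\right). \tag{2}$$

Privacy is therefore free up to dimension $\rho K^{2-1/q}$, as opposed to $\rho K$. For example, with $\rho=1$, $M=K^{3/2}$ and Lipschitz Hessians, the error falls from $K^{-1/2}$ to the non-private rate $K^{-1}$.

Related work falls into two groups. The first uses correlated noise or restricted views to do without a trusted server. Noise can be cancelled within each neighbourhood [9], in which case the recipient learns the exact combination. Other schemes approach the accuracy of a trusted curator with a private output [10]–[12], which is the benchmark that (2) goes below. The second group protects an interaction while withholding its result. It includes differentially oblivious algorithms [13], learner-private optimization [14], which conceals the location of a minimizer from an observer of the queries, and private prediction [15]. Our privacy notion interpolates between marginal [16] and joint [17] differential privacy.

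Several of our tools are borrowed. Sending different models with the correct average is used for compression in [18]. Expanding around a pilot estimate, with an independent noisy copy in each argument of a multilinear form, is a classical method for estimating smooth functionals, where rates shaped like (2) arise [19], [20]. The lower bounds use group privacy [4], fingerprinting [21], [22], and Gaussian conditioning under adaptive queries [23].

## II. Hidden-Model Federated Architecture

Each agent $k=1,\dots,K$, with $K\ge2$, holds a risk $J_k:\mathbb R^M\to\mathbb R$. The *empirical* target is

$$w^o\triangleq\arg\min_w J(w),\qquad J\triangleq\frac1K\sum_{k=1}^K J_k.$$

When the risks are drawn independently from a common distribution, the *population* target is $w^\star\triangleq\arg\min_w\mathbb E J_k(w)$.

A protocol has $T$ rounds. In each round the server sends one point to each agent and receives the value and gradient of that agent's risk there. The points may be randomized, adaptive, and different for different agents. At the end, the server computes a model $\widehat w$, which no agent sees. Up to $t<K$ agents may pool the points they have received.

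Our protocol has two stages of $N$ iterations each. Let $\Pi_b$ denote the projection onto the centered ball of radius $b$. The first stage is noisy gradient descent from $a_0=0$:

$$a_i=\Pi_1\big(a_{i-1}-\mu\nabla J(a_{i-1})+n_i\big),\qquad n_i\sim\mathcal N(0,\sigma_i^2I). \tag{3}$$

We call $a\triangleq a_N$ the anchor. If $q=1$, the output is $a$. Otherwise, the second stage computes a hidden correction $v_i$, starting from $v_0=0$. It uses the Taylor terms of the gradients at the anchor,

$$H_{k,j}[x_1,\dots,x_j]\triangleq\frac1{j!}\nabla^{j+1}J_k(a)[x_1,\dots,x_j,\cdot\,]\in\mathbb R^M,\qquad 1\le j<q.$$

At iteration $i$, the server draws independent $z_{k,\ell,i}\sim\mathcal N(0,2t\sigma_i^2I)$ for $1\le\ell<q$ and forms

$$g_{k,\ell,i}=z_{k,\ell,i}-\frac1K\sum_{k'=1}^Kz_{k',\ell,i},\qquad u_{k,\ell,i}=\Pi_{2b}(v_{i-1}+g_{k,\ell,i}). \tag{4}$$

The perturbations sum to zero over the agents. Before projection, the centroid of the perturbed copies is therefore exactly $v_{i-1}$.

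A parameter $s\in\{1,\dots,q\}$ gives the lowest order that is perturbed, and the main case is $s=1$. Set $x^{(j)}_{k,\ell}=u_{k,\ell,i}$ if $j\ge s$, and $x^{(j)}_{k,\ell}=v_{i-1}$ if $j<s$. The adaptation and combination steps are

$$\psi_{k,i}=x^{(1)}_{k,1}-\mu\nabla J_k(a)-\mu\sum_{j=1}^{q-1}H_{k,j}\big[x^{(j)}_{k,1},\dots,x^{(j)}_{k,j}\big], \tag{5}$$

$$v_i=\Pi_b\Big(\frac1K\sum_{k=1}^K\widehat\psi_{k,i}\Big),\qquad\widehat w=a+v_N. \tag{6}$$

Here $\widehat\psi_{k,i}$ is the server's approximation of $\psi_{k,i}$ from gradients. For $j\ge s$, it replaces $H_{k,j}[x_1,\dots,x_j]$ by the finite difference

$$\frac1{j!\,h^j}\sum_{\mathcal I\subseteq\{1,\dots,j\}}(-1)^{j-|\mathcal I|}\,\nabla J_k\Big(a+h\sum_{\ell\in\mathcal I}x_\ell\Big). \tag{7}$$

For $j<s$, it evaluates (7) once on all tuples of coordinate vectors and extends the result multilinearly. In both cases, the second-stage points sent to agent $k$ depend only on $a$ and the vectors $u_{k,\ell,i}$. The protocol takes at most $(1+2^{q-1})N+(M+1)^{s-1}$ rounds.

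## III. Performance Analysis

We first bound the error of the anchor, then the part of the perturbations that survives the combination step, and finally the error of the hidden model.

### A. Modeling Conditions

Fix an integer $q\ge1$ and a constant $L\ge3$. The norm of a multilinear form is its supremum over unit arguments. Throughout, $c$ and $C$ denote sufficiently small and sufficiently large positive constants that depend only on $q$ and $L$.

**Assumption 1 (Convexity and smoothness).** Each $J_k$ is $q+1$ times continuously differentiable. For all $w$, we have $I\preceq\nabla^2J_k(w)\preceq LI$ and $\|\nabla^jJ_k(w)\|\le L$ for $3\le j\le q+1$.

**Assumption 2 (Bounded local models).** Each risk satisfies $\|\nabla J_k(0)\|\le1$.

We write $\mathcal F_q$ for this class of risks. The case $q=1$ corresponds to Lipschitz gradients and $q=2$ to Lipschitz Hessians. Both $w^o$ and $w^\star$ lie in the unit ball, where all gradients have norm at most $1+L$. Squared distance and excess risk agree up to constants.

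**Assumption 3 (Curvature heterogeneity).** For some $\eta\in[0,L]$, we have $\|\nabla^2J_k(w)-\nabla^2J(w)\|\le\eta$ for all $k$ and $w$.

This assumption always holds with $\eta=L$. Neither the protocol nor its privacy guarantee uses it.

For $r\le1/2$, we choose

$$\mu=\frac1L,\quad b=\frac\mu{16},\quad\lambda=1-\frac\mu4,\quad\gamma=\lambda^{1/q},\quad N=\Big\lceil\frac{q\log(1/r)}{\log(1/\lambda)}\Big\rceil,\quad\Delta=\frac{10L}K,$$

$$\rho_i=\frac\rho4\Big(\frac1N+(1-\gamma)\gamma^{N-i}\Big),\quad\sigma_i^2=\frac{q\Delta^2}{2\rho_i},\quad\tau=\min\Big\{\frac1K,r^q\Big\},\quad h=\frac{\tau}{qM^{q/2}}.$$

We work in the regime

$$r\le\tfrac12,\qquad t\le K/2,\qquad t\,r^2\log^2(1/r)\le c. \tag{8}$$

For fixed $t$ and $K\ge2t$, this only asks that $r$ be below a constant.

### B. Hidden Centroid Convergence

Let $v^o\triangleq w^o-a$ be the ideal correction.

**Lemma 1 (Anchor error).** *For $r\le1/2$, we have $\mathbb E\|v^o\|^{2q}\le Cr^{2q}$.*

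*Proof.* See Appendix B. ∎

Without perturbations or differencing errors, the average of (5) would be $\Phi(v_{i-1})$, where

$$\Phi(v)\triangleq v-\mu\nabla J(a)-\frac\mu K\sum_{k=1}^K\sum_{j=1}^{q-1}H_{k,j}[v,\dots,v].$$

Define the residual $\zeta_i\triangleq\frac1K\sum_k\widehat\psi_{k,i}-\Phi(v_{i-1})$, the perturbation size $\omega_i\triangleq\sqrt{2tM}\,\sigma_i$, and $s'\triangleq\max\{s,2\}$.

**Lemma 2 (Residual perturbation).** *Under Assumptions 1–3 and (8),*

$$\big(\mathbb E[\|\zeta_i\|^2\mid a,v_{i-1}]\big)^{1/2}\le Cr^q+\frac{C\omega_i}{\sqrt K}\Big(\eta\,\mathbb 1_{s=1}+(\|v_{i-1}\|+\omega_i)^{s'-1}\,\mathbb 1_{s'<q}\Big).$$

*Proof.* See Appendix B. ∎

Each agent thus sees noise of size $\omega_i$, while at first order the centroid feels only $\eta\omega_i/\sqrt K$. The factor $\eta$ comes from the exact cancellation in (4). The higher orders add no bias, because each argument carries an independent perturbation.

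**Theorem 1 (Error of the hidden model).** *Under Assumptions 1–3 and (8), the protocol uses at most $C(M^{s-1}+\log(1/r))$ rounds and satisfies*

$$\mathbb E\|\widehat w-w^o\|^2\le C\Big(r^{2q}+\frac{\eta^2tr^2}K\,\mathbb 1_{s=1}+\frac{(tr^2)^{s'}}K\,\mathbb 1_{s'<q}\Big). \tag{9}$$

*If $s=q$, the bound $Cr^{2q}$ holds whenever $r\le1/2$.*

*Proof.* See Appendix C. ∎

The anchor has the usual private error $r^2$. The correction raises this to the power $q$, at the price of terms that are all $O(1/K)$.

## IV. Privacy Analysis

For a set $S$ of agents, let $V_S$ be the record of all points sent to its members. Let $D_\alpha$ denote the Rényi divergence.

**Definition 1 ($(t,\rho)$-privacy).** A protocol is $(t,\rho)$-private if

$$D_\alpha(V_S\,\|\,V'_S)\le\alpha\rho\qquad\text{for all }\alpha>1$$

whenever $|S|\le t$ and $V_S,V'_S$ arise from two tuples in $\mathcal F_q^K$ that differ at one agent outside $S$.

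Each such record is then $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$ [4].

The hidden correction is not private, and the perturbations of different agents are dependent. To handle both facts, we give the coalition more information. For $|S|\le t\le K/2$, its *extended record* consists of the anchor iterates together with

$$y_{k,\ell,i}\triangleq v_{i-1}+g_{k,\ell,i}\quad(k\in S),\qquad\widetilde g_{k,\ell,i}\triangleq z_{k,\ell,i}-\frac1{K-|S|}\sum_{k'\notin S}z_{k',\ell,i}\quad(k\notin S).$$

**Lemma 3 (Sensitivity of the centroid).** *Once the extended record up to iteration $i$ is fixed, $v_i$ is a deterministic function of the risks. Replacing one risk outside $S$ changes it by at most $\Delta$.*

*Proof.* See Appendix D. ∎

**Theorem 2 (Privacy of the protocol).** *The protocol is $(t,\rho)$-private for $t\le K/2$. If $s=q$, it is $(t,\rho)$-private for every $t$.*

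*Proof.* See Appendix D. ∎

The hidden model can also be used publicly. By Lemma 3, the server can release any $1$-Lipschitz function of $\widehat w$ with values in $\mathbb R^p$, such as a few coefficients, after adding $\mathcal N(0,\Delta^2I/(2\rho))$. This costs a further $\rho$ in privacy and $O(p/(\rho K^2))$ in squared error, independently of $M$.

## V. Optimality Analysis

We now give two lower bounds that apply to all protocols. In this section we assume

$$\rho\le1,\qquad r\le1,\qquad M\ge C\log(KT). \tag{10}$$

The last condition allows the number of rounds to be exponential in the dimension.

**Theorem 3 (Smoothness floor).** *Every $(1,\rho)$-private protocol satisfies:*

1. *$\mathbb E\|\widehat w-w^o\|^2\ge cr^{2q}$ for some tuple in $\mathcal F_q^K$ with $\eta=0$;*
2. *$\mathbb E\|\widehat w-w^\star\|^2\ge cr^{2q}$ for some distribution on $\mathcal F_q$.*

*The second bound also holds if each single agent's record is only $(\varepsilon,\delta)$-differentially private with respect to the other agents, where $\delta\le K^{-4}$ and $\varepsilon^2$ replaces $\rho$ in (1) and (10).*

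*Proof.* See Appendix F. ∎

The reason is that privacy keeps every query at a distance of order $r$ from the minimizer. Inside the unexplored ball, the gradient can be altered by order $r^q$. For $q=1$, hiding the model brings no gain.

**Theorem 4 (Heterogeneity floor).** *Let $1\le j\le q$ and $T\le cM^j$. For every $(t,\rho)$-private protocol, there is a tuple satisfying Assumptions 1–3 on which*

$$\mathbb E\|\widehat w-w^o\|^2\ge\frac{c\,\eta^2r^{2j}}K\min\Big\{t,\frac{M^j}T\Big\}.$$

*Proof.* See Appendix G. ∎

A $(1,\rho)$-private protocol that sends the same point to everyone is also $(K-1,\rho)$-private. For $\eta=L$ and $T\le cM/K$, its worst-case empirical error is therefore $\Omega(r^2)$, even with a hidden output. In this range, an improvement requires sending different points to different agents.

**Corollary 1 (Minimax rates).** *Assume (8), (10) and $T\ge C\log(1/r)$. The minimax squared error of $(t,\rho)$-private protocols over $\mathcal F_q$ has the following order.*

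| Target | Additional conditions | Minimax error |
|---|---|---|
| $w^\star$ | none | $1/K+r^{2q}$ |
| $w^o$ | $T\le cM/t$, and either $q\le2$ or $\eta^2\ge tr^2$ | $r^{2q}+\eta^2tr^2/K$ |
| $w^o$ | $t=1$, $\eta=L$, and $CM^{s-1}\le T\le cM^s$ with $1\le s<q$ | $r^{2q}+r^{2s}/K$ |
| $w^o$ | $T\ge CM^{q-1}$ | $r^{2q}$ |

*Proof.* The last three rows combine Theorems 1–4. For the first row, strong convexity and independence give

$$\mathbb E\|w^o-w^\star\|^2\le\mathbb E\|\nabla J(w^\star)\|^2\le(1+L)^2/K.$$

The upper bound follows from (9) with $s=1$, since $tr^2\le C$. The lower bound follows from Theorem 3 and the classical $\Omega(1/K)$ bound for estimating the mean of a bounded variable. ∎

The first row also holds under $(\varepsilon,\delta)$-privacy with $\varepsilon\le1$ and $0<\delta\le K^{-4}$, up to a factor $\log^q(1/\delta)$ on its second term. For the upper bound, we run the protocol with $\rho=c\varepsilon^2/\log(1/\delta)$ and require (8) for that value.

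Finally, smoothness alone does not help when the strong convexity is removed.

**Corollary 2 (Convex risks).** *Consider minimization over the unit ball of convex risks whose derivatives of orders $1,\dots,q+1$ have norm at most $1$ on that ball. Every $(1,\rho)$-private protocol has worst-case expected excess empirical risk $\Omega(r)$.*

*Proof.* Take the instances in the first part of Appendix F, built with $q=1$, and rescale them to $\widetilde J_k(w)=J_k(4Rw)/(4R)$. Their average is minimized inside the unit ball. On that ball, the gradients have norm at most $1/2+CR$ and the higher derivatives have norm at most $CR$. They are therefore admissible when the constant $c_0$ of Appendix E is small. The excess risk of $w$ is at least $\|4Rw-w^o\|^2/(8R)$. The argument of Appendix F bounds the expected numerator below by $cR^2$, and $R\ge cr$. ∎

This is the order already achieved with a released model [5].

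## VI. Conclusion

We determined the cost of protecting agents from one another when the server keeps the final model. Perturbations that cancel at the centroid reduce the privacy term in the population error from $r^2$ to $r^{2q}$, and this is optimal. The gain requires both strong convexity and more smoothness than a Lipschitz gradient.

Our lower bounds concern agents that answer value and gradient queries, and not agents that upload their data. We have not determined the optimal rate for all coalition sizes outside (8), or the empirical rate outside the cases of Corollary 1.

## Appendix A. Secondary Result: Elementary Bounds

**Lemma 4 (Schedule, contraction and differencing).**

1. *We have $\sum_i\rho_i\le\rho/2$, $\lambda^N\le r^q$, and $M\sigma_i^2\le Cr^2\log(1/r)$. For $1\le p\le q$, we also have $\sum_i\lambda^{N-i}(\sqrt M\sigma_i)^p\le Cr^p$.*
2. *Suppose the arguments in (5) lie in the ball of radius $2b$. The linear part $(I-\mu H_{k,1})x^{(1)}_{k,1}$ is $(1-\mu)$-Lipschitz. Moving each argument by at most $d$ within the ball changes the terms with $j\ge2$ by at most $\mu d/4$ in total. Replacing $J_k$ at fixed arguments changes $\psi_{k,i}$ by at most $3$.*
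3. *We have $\|\widehat\psi_{k,i}-\psi_{k,i}\|\le\tau$.*

*Proof.* The definitions give $M\sigma_i^2\le Cr^2\min\{N,\gamma^{-(N-i)}\}$. Part 1 follows because $\lambda\gamma^{-p/2}\le\sqrt\lambda$.

For part 2, use $I\preceq H_{k,1}\preceq LI$ and $\mu\|H_{k,j}\|\le1/j!$. The higher-order terms change by at most

$$d\sum_{j\ge2}\frac{j(2b)^{j-1}}{j!}=(e^{2b}-1)d\le\frac{\mu d}4.$$

Replacing the risk changes (5) by at most $2\big(\mu(1+L)+e^{2b}-1\big)\le3$.

For part 3, expression (7) equals

$$\frac1{j!}\int_{[0,1]^j}\nabla^{j+1}J_k\Big(a+h\sum_\ell\theta_\ell x_\ell\Big)[x_1,\dots,x_j,\cdot\,]\,d\theta.$$

Since $j+2\le q+1$, its error is at most $Lh$ for arguments in the unit ball. Multilinear extension multiplies this by at most $\|v_{i-1}\|_1^j\le M^{q/2}$. The total error is at most $\mu qLhM^{q/2}=\tau$. ∎

## Appendix B. Proofs of Lemmas 1 and 2

*Lemma 1.* The noiseless step in (3) fixes $w^o$ and contracts by $1-\mu\le\lambda$. Hence

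$$\|v^o\|\le\lambda^N+\sum_i\lambda^{N-i}\|n_i\|.$$

The $L^{2q}$ norm of $\|n_i\|$ is at most $C\sqrt M\sigma_i$. Minkowski's inequality and Lemma 4 give the claim. ∎

*Lemma 2.* Condition on $a$ and $v=v_{i-1}$, and drop the index $i$. By (8) and Lemma 4, we may take $\omega^2\log(1/r)$ below any fixed constant. In particular, $\|v\|+\omega\le1$. The differencing error is at most $r^q$.

Consider next the projections in (4). They affect agent $k$ only if some $\|g_{k,\ell}\|$ exceeds $b$. A centered Gaussian vector with $\mathbb E\|g\|^2\le\omega^2$ satisfies $\mathbb E\exp(\|g\|^2/(4\omega^2))\le\sqrt2$. This event therefore has probability at most

$$\sqrt2\,q\,e^{-b^2/(4\omega^2)}\le Cr^{4q}.$$

With or without projections, $\psi_k$ has fourth moment at most $C$. By Hölder's inequality, removing the projections changes $\psi_k$ by at most $Cr^q$ in $L^2$.

It remains to treat the unprojected arguments. For fixed matrices $A_k$ with average $\bar A$, (4) gives $\sum_kA_kg_{k,\ell}=\sum_k(A_k-\bar A)z_{k,\ell}$. Thus

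$$\mathbb E\Big\|\frac1K\sum_kA_kg_{k,\ell}\Big\|^2=\frac{2t\sigma^2}{K^2}\sum_k\|A_k-\bar A\|_F^2\le\frac{\omega^2}{K^2}\min\Big\{\sum_k\|A_k-\bar A\|^2,\sum_k\|A_k\|^2\Big\}. \tag{11}$$

If $s=1$, take $A_k=I-\mu H_{k,1}$. The linear part then contributes at most $\eta\omega/\sqrt K$ in $L^2$.

For $s'\le j<q$, write

$$H_{k,j}[v+g_{k,1},\dots,v+g_{k,j}]-H_{k,j}[v,\dots,v]=\sum_{\ell=1}^jH_{k,j}[v+g_{k,1},\dots,v+g_{k,\ell-1},g_{k,\ell},v,\dots,v].$$

The $\ell$-th term has the form $A_kg_{k,\ell}$. The matrices $A_k$ are independent of $(g_{k,\ell})_k$ and satisfy $\mathbb E\|A_k\|^2\le L^2(\|v\|^2+\omega^2)^{j-1}$. By (11), the average of this term over the agents has $L^2$ norm at most $C\omega(\|v\|+\omega)^{s'-1}/\sqrt K$. Summing over $j$ and $\ell$ completes the proof. ∎

## Appendix C. Proof of Theorem 1

For $q=1$, the result is Lemma 1. Let $q\ge2$ and condition on $a$. If $\|v^o\|>b$, then

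$$\|\widehat w-w^o\|\le2\|v^o\|\le C\|v^o\|^q.$$

Suppose instead that $\|v^o\|\le b$. By Lemma 4, $\Phi$ contracts by $1-\mu/2$ on the ball of radius $b$. Since $\nabla J(a+v^o)=0$, Taylor's theorem gives $\|\Phi(v^o)-v^o\|\le\|v^o\|^q$. Therefore

$$\|v_i-v^o\|\le(1-\mu/2)\|v_{i-1}-v^o\|+\|v^o\|^q+\|\zeta_i\|.$$

Let $d_i^2=\mathbb E[\|v_i-v^o\|^2\mid a]$. In Lemma 2, we use

$$(\|v_{i-1}\|+\omega_i)^{s'-1}\le C\big(\|v_{i-1}-v^o\|+\|v^o\|^{s'-1}+\omega_i^{s'-1}\big).$$

By (8), the first term adds at most $\mu/4$ to the contraction factor. Minkowski's inequality then gives

$$d_i\le\lambda d_{i-1}+C(\|v^o\|^q+r^q)+\frac C{\sqrt K}\Big(\eta\omega_i\mathbb 1_{s=1}+\big(\omega_i\|v^o\|^{s'-1}+\omega_i^{s'}\big)\mathbb 1_{s'<q}\Big).$$

We iterate this bound using $d_0\le1$, $\lambda^N\le r^q$, and $\sum_i\lambda^{N-i}\omega_i^p\le C(\sqrt t\,r)^p$. Squaring and averaging over $a$ with Lemma 1 yields (9).

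When $s=q$, no perturbed argument is used. Then $\|\zeta_i\|\le r^q$ without any condition on $t$. ∎

## Appendix D. Proofs of Lemma 3 and Theorem 2

*Lemma 3.* Since the perturbations sum to zero, every $k\notin S$ satisfies

$$v_{i-1}+g_{k,\ell,i}=\frac{Kv_{i-1}-\sum_{k'\in S}y_{k',\ell,i}}{K-|S|}+\widetilde g_{k,\ell,i}. \tag{12}$$

By induction, the extended record and the risks determine $v_i$.

Fix the record, and let $d_i$ be the distance between the values of $v_i$ for two neighbouring tuples. The vectors $u_{k,\ell,i}$ coincide for $k\in S$. By (12), for $k\notin S$ they differ by at most $Kd_{i-1}/(K-|S|)$.

Every argument in (5) therefore moves by at most $2d_{i-1}$. Moreover, the displacement of $x^{(1)}_{k,1}$, averaged over the agents, is at most $d_{i-1}$. Lemma 4 gives

$$d_i\le(1-\mu)d_{i-1}+\frac\mu2d_{i-1}+\frac3K+2\tau\le\Big(1-\frac\mu2\Big)d_{i-1}+\frac5K.$$

Since $d_0=0$, we obtain $d_i\le10/(\mu K)=\Delta$. ∎

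*Theorem 2.* We use three standard facts [4]. Post-processing does not increase Rényi divergence. Uniform bounds on conditional Rényi divergences add under adaptive composition. Finally,

$$D_\alpha\big(\mathcal N(x,\Sigma)\,\|\,\mathcal N(x',\Sigma)\big)=\frac\alpha2(x-x')^{\mathsf T}\Sigma^{-1}(x-x').$$

Reveal all the vectors $\widetilde g$ first. Their law does not depend on the risks. They are also independent of the coalition's perturbations, which depend on the outside vectors $z_{k,\ell,i}$ only through their average.

Next reveal the anchor iterates. Step (3) has sensitivity at most $2\mu(1+L)/K\le\Delta$, so iteration $i$ costs at most $\alpha\rho_i$.

Then reveal the vectors $y$, one iteration at a time. Given the past, the blocks $(y_{k,\ell,i})_{k\in S}$ are independent over $\ell$. Each is Gaussian with mean $\mathbf 1\otimes v_{i-1}$ and covariance $2t\sigma_i^2(I-\mathbf 1\mathbf 1^{\mathsf T}/K)\otimes I$. We have

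$$\mathbf 1^{\mathsf T}(I-\mathbf 1\mathbf 1^{\mathsf T}/K)^{-1}\mathbf 1=\frac{|S|}{1-|S|/K}\le2t.$$

By Lemma 3, iteration $i$ costs at most $\alpha q\Delta^2/(2\sigma_i^2)=\alpha\rho_i$.

The total is at most $2\alpha\sum_i\rho_i\le\alpha\rho$, and $V_S$ is a function of the extended record. If $s=q$, then $V_S$ is a function of the anchor iterates alone. ∎

## Appendix E. Secondary Result: Hard Instances

All our hard instances have the form

$$J_k(w)=\|w-x_k\|^2+\varphi_k(w),\qquad\|x_k\|\le\tfrac14. \tag{13}$$

Such a risk belongs to $\mathcal F_q$ if the derivatives of $\varphi_k$ of orders $1,\dots,q+1$ have norm at most $1/2$.

Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1/16]$ and to $0$ on $[1/4,\infty)$. The derivatives of $w\mapsto\chi(\|w\|^2)$ have norms bounded independently of $M$. Let $\kappa$ and $c_0$ be small constants, and set $m=\lfloor c_0Kr\rfloor$. Under (10), we have

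$$m\ge1,\qquad c_0Kr/2\le m\le K/2,\qquad m^2\rho\le c_0^2M.$$

We use standard Gaussian and spherical concentration inequalities, as found in [24].

**Lemma 5 (Change of measure).** *Consider a $(t,\rho)$-private protocol and $|S|\le t$. If two tuples differ at no more than $m$ agents, all outside $S$, then every event $E$ determined by $V_S$ satisfies*

$$\mathbb P(E)\le e^{c_0^2M}\sqrt{\mathbb P'(E)}.$$

*Proof.* A $\rho$-zCDP mechanism is $m^2\rho$-zCDP for groups of size $m$ [4]. Hence $D_2(V_S\|V'_S)\le2m^2\rho$, and the Cauchy–Schwarz inequality gives the claim. ∎

**Lemma 6 (Unexplored ball).** *Let $R\le1$, and let $\theta$ and the $x_k$ be random. Let $\bar x$ be the target of (13) when every $\varphi_k=0$, that is, the empirical or population mean of the $x_k$. Run a protocol on these risks. Suppose that, with probability at least $1/4$, we have $\|\bar x-\theta\|\le R/8$ and no query lies within $R/2$ of $\theta$. Then the protocol's worst-case squared error is at least $cR^{2q}$, even with $\eta=0$.*

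*Proof.* Give all agents the same additional term

$$\varphi^\pm(w)=\pm\kappa R^q\,\langle e_1,w-\theta\rangle\,\chi\big(\|w-\theta\|^2/R^2\big).$$

Its derivative of order $j\le q+1$ has norm at most $C\kappa R^{q+1-j}\le1/2$. It vanishes outside the ball of radius $R/2$ around $\theta$, and is affine on the ball of radius $R/4$.

On the stated event, the two targets are $\bar x\mp\kappa R^qe_1/2$. With the same internal randomness, the two runs coincide with the run for $\varphi=0$, and so return the same output. The average of their squared errors is at least $\kappa^2R^{2q}/4$. Taking expectations proves the claim. ∎

## Appendix F. Proof of Theorem 3

**Empirical target.** Take disjoint sets $A_1,A_2$ of $m$ agents each, and independent uniform unit vectors $u_1,u_2$. Set $x_k=u_1/4$ on $A_1$, $x_k=u_2/4$ on $A_2$, and $x_k=0$ elsewhere. Let $R=m/(4K)$ and $\theta=R(u_1+u_2)=\bar x$.

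Fix an agent $k$. By symmetry, assume $k\notin A_2$, and condition on $u_1$. In the reference tuple where the data of $A_2$ are set to zero, the points sent to $k$ are independent of $u_2$.

A fixed point lies within $R/2$ of $\theta$ only if $u_2$ lies in a fixed ball of radius $1/2$. By the spherical cap bound, this has probability at most $e^{-M/8}$. Lemma 5 and Jensen's inequality show that, on the true tuple, agent $k$ receives such a point with probability at most $e^{c_0^2M}\sqrt{Te^{-M/8}}$.

For $c_0^2\le1/32$, condition (10) makes this at most $1/(2K)$. A union bound over the agents and Lemma 6 prove the first claim.

**Population target.** Assign each agent independently to $A_1$ or $A_2$, with probability $m/(8K)$ each, and take $R=m/(32K)$. The population mean is again $\theta$. By Markov's inequality, both sets have size at most $m$ with probability at least $3/4$. Conditionally on such sets, the preceding argument applies. The event in Lemma 6 thus has probability at least $3/8$.

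**Approximate privacy.** Now let $r=\sqrt M/(\varepsilon K)$ and $R=c_0r$. Draw

$$\theta\sim\mathcal N(0,4R^2I/M),\qquad z_k\sim\mathcal N(0,I/(64M)),\qquad x_k=\Pi_{1/4}(\theta+z_k).$$

For small $c_0$, we have $\|\theta\|\le1/16$ with probability at least $3/4$. In that case, the population mean is within $e^{-cM}\le R/8$ of $\theta$. Here we used $R\ge c_0/K$ and (10).

Fix an agent $k_0$, and let $V$ be the set of points it receives. With $\Lambda=8\log K/R$, define

$$f(y,V)=\exp\big(-\Lambda\,(\operatorname{dist}(y,V)-R/2)_+\big).$$

This function is Lipschitz in $y$, with $\|\nabla f\|\le\Lambda f$ almost everywhere. Set $\nabla f=0$ where it is undefined. For an independent copy $\theta'$ of $\theta$, let

$$y=\theta\cos\beta+\theta'\sin\beta,\qquad y^\perp=-\theta\sin\beta+\theta'\cos\beta,\qquad F(\beta)=\mathbb Ef(y,V).$$

The value $F(0)$ bounds the probability that $V$ comes within $R/2$ of $\theta$. At the other end, $\theta'$ is independent of $V$, and falls in any fixed ball of radius $R$ with probability at most $e^{-cM}$. Thus

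$$F(\pi/2)\le K^{-4}+Te^{-cM}\le2K^{-3}.$$

The function $F$ is Lipschitz, with $F'(\beta)=\mathbb E\langle\nabla f(y,V),y^\perp\rangle$ for almost every $\beta$. The vectors $y$ and $y^\perp$ are independent, and $\theta=y\cos\beta-y^\perp\sin\beta$. The score of $(\theta+z_k)_k$ with respect to $\theta$ is $64M\sum_kz_k$. Gaussian integration by parts in $y^\perp$ therefore gives

$$F'(\beta)=-256R^2\sin\beta\sum_{k=1}^K\mathbb EX_k,\qquad X_k\triangleq\langle\nabla f(y,V),z_k\rangle.$$

For $k\ne k_0$, let $V'$ be the record obtained after resampling $z_k$, and set $X'_k=\langle\nabla f(y,V'),z_k\rangle$. The pair $(y,V')$ is independent of $z_k$ and has the law of $(y,V)$. Hence $\mathbb EX'_k=0$ and $\mathbb E|X'_k|\le\Lambda F(\beta)/\sqrt M$.

Condition on $y$ and both data sets, and apply privacy to the positive and negative parts. Both parts are bounded by $\Lambda\|z_k\|$, so

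$$|\mathbb EX_k|\le(e^\varepsilon-1)\,\mathbb E|X'_k|+2\delta\Lambda\,\mathbb E\|z_k\|\le\frac{2\varepsilon\Lambda F(\beta)}{\sqrt M}+\delta\Lambda.$$

For the agent's own data, splitting at $\|z_{k_0}\|=1$ gives $|\mathbb EX_{k_0}|\le\Lambda(F(\beta)+K^{-3})$. Since $RK\varepsilon/\sqrt M=c_0$ and $R\le c_0$, we obtain

$$|F'(\beta)|\le C_1c_0\log K\,\big(F(\beta)+K^{-3}\big)$$

for an absolute constant $C_1$. Choose $c_0$ so that $C_1c_0\pi/2\le1$. Grönwall's inequality then yields $F(0)\le3K^{-2}$.

Some agent receives a point within $R/2$ of $\theta$ with probability at most $3/K$. This is at most $1/4$, because $K\ge\sqrt M$ is large. Lemma 6 completes the proof. ∎

## Appendix G. Proof of Theorem 4

**The instance.** Let $D=\lfloor M/(j+1)\rfloor$, and let $w^{(0)},\dots,w^{(j)}$ be disjoint blocks of $D$ coordinates of $w$. Set

$$t_0=\min\{t,\lfloor K/2\rfloor,\lfloor cM^j/T\rfloor\}\ge1,$$

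where $c$ is small enough that $(j+1)t_0T\le D^j/64$.

Draw independent uniform unit vectors $u_1,\dots,u_j\in\mathbb R^D$. Let $u\in\mathbb R^M$ have blocks $(0,u_1,\dots,u_j)/\sqrt j$ and zeros elsewhere. A set $A$ of $m$ agents has $x_k=u/4$, and all other agents have $x_k=0$. The mean is $Ru$, with $R=m/(4K)$.

Outside $A$, form $G=\lfloor(K-m)/t_0\rfloor\ge K/(4t_0)$ disjoint groups of $t_0$ agents. All members of group $p$ receive the additional term

$$\varphi_p(w)=\kappa\eta\,\chi(\|w\|^2)\,W_p[w^{(0)},\dots,w^{(j)}],$$

where the tensors $W_p$ have independent $\mathcal N(0,1/D)$ entries. The remaining agents have $\varphi_k=0$.

A union bound over nets of the $j+1$ spheres gives $\mathbb P(\|W_p\|>C)\le e^{-D}$. By (10), the event $\mathcal G$ that all these norms are at most $C$ has probability at least $199/200$. On $\mathcal G$, a small enough $\kappa$ ensures Assumptions 1–3 and $\|\nabla^2\varphi_p\|\le1/40$. We extend the protocol arbitrarily to inputs outside $\mathcal F_q^K$.

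**The quantity to be estimated.** Let $\bar\varphi$ be the average of the additional terms over all $K$ agents, and let $Y=\nabla J(Ru)=\nabla\bar\varphi(Ru)$. This vector is supported on block $0$, where it equals

$$B\sum_{p=1}^GW_p[\,\cdot\,,u_1,\dots,u_j],\qquad B\triangleq\frac{\kappa\eta t_0}K\Big(\frac R{\sqrt j}\Big)^j.$$

Thus $\mathbb E\|Y\|^2=B^2G$. On $\mathcal G$, we have $2(Ru-w^o)=\nabla\bar\varphi(w^o)$, and strong convexity gives $\|w^o-Ru\|\le\|Y\|$. With $\widehat Y=2(Ru-\widehat w)$, it follows that

$$2\|\widehat w-w^o\|\ge\|\widehat Y-Y\|-\|Y\|/40. \tag{14}$$

**What the queries reveal.** Whenever a member of group $p$ is queried, reveal the gradient of the polynomial $W_p[w^{(0)},\dots,w^{(j)}]$ at that point. This consists of $(j+1)D$ linear measurements of $W_p$, and it determines the agent's answer.

Let $Q_p$ be the orthogonal projection onto the span of all measurement tensors for group $p$. It is a function of that group's record, and its rank is at most $D^{j+1}/64$.

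Condition on $u$, the protocol's randomness, and all measurements. Each measurement is linear and is chosen from earlier outcomes. By induction, the $W_p$ remain independent Gaussians, now with covariances $(I-Q_p)/D$. Hence $\widehat Y$ is fixed, and $Y$ is Gaussian with total variance

$$B^2\sum_p(1-\pi_p),\qquad\pi_p\triangleq\frac1D\sum_{n=1}^D\|Q_p(e_n\otimes u_1\otimes\cdots\otimes u_j)\|^2\le1. \tag{15}$$

**The effect of privacy.** Fix tensors in $\mathcal G$, and consider the reference tuple in which every $x_k=0$. There, $Q_p$ is independent of $u$. For fixed $Q_p$,

$$\mathbb E_u\pi_p=\operatorname{rank}(Q_p)/D^{j+1}\le1/64.$$

The function $\sqrt{\pi_p}$ is $1$-Lipschitz in each $u_\ell$. Concentration on the $j$ spheres shows that, for the reference tuple, $\pi_p>1/16$ has probability at most $Ce^{-c_1D}$, where $c_1>0$ depends only on $j$.

Group $p$ has at most $t$ members and is disjoint from $A$. We apply Lemma 5 and average over $u$. For small $c_0$, the true tuple then satisfies $\mathbb P(\pi_p>1/16)\le1/32$. Averaging also over the tensors gives

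$$\mathbb E\pi_p\le\frac1{16}+\frac1{32}+\frac1{200}\le\frac18.$$

**The error bound.** By Markov's inequality, the variance in (15) is at least $B^2G/2$ with probability at least $3/4$. Every Gaussian vector $X$, centered or not, satisfies $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. The Paley–Zygmund inequality, applied conditionally to $\widehat Y-Y$, gives

$$\mathbb P\big(\|\widehat Y-Y\|\ge B\sqrt G/2\big)\ge\frac34\cdot\frac1{12}=\frac1{16}.$$

Also, $\|Y\|\le10B\sqrt G$ with probability at least $99/100$. These two events and $\mathcal G$ hold together with probability at least $1/25$. On their intersection, (14) gives $\|\widehat w-w^o\|\ge B\sqrt G/8$.

Some admissible tuple therefore has expected squared error at least

$$cB^2G\ge\frac{c\,\eta^2t_0\,r^{2j}}K.$$

Since $t_0\ge c\min\{t,M^j/T\}$, the theorem follows. ∎
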